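# A Converse Lyapunov Theory for the Bayesian EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability analyses of maximum a posteriori expectation-maximization (MAP-EM) treat it as a proximal point algorithm whose negative log-posterior is a Lyapunov function. This paper determines what that view leaves out, by characterizing the dynamical systems that are EM algorithms. For a given posterior, a continuous map is an EM iteration if and only if it satisfies a sufficient decrease inequality in some continuous metric. In particular, every continuous map of $\mathbb R^p$ with a globally asymptotically stable equilibrium is an EM iteration. If the hidden variable must take finitely many values and have a regular law, one further condition appears: on a sublevel set, a smooth descent map with nondegenerate fixed points is an EM iteration if and only if those points are stationary and obey the classical missing-information rate formula. We also determine which continuous proximal terms are Kullback–Leibler divergences, which answers the existence form of a question of Meng.

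## 1. Introduction

Romero, Das, Chen and Pequito (2020) study MAP-EM as a discrete-time dynamical system. Following Chrétien and Hero (2000), they remark that EM is a proximal point algorithm whose regularizer is only a premetric. Their convergence proofs make no further use of the fact that this premetric is a Kullback–Leibler (KL) divergence. The remark invites a converse question: *which proximal point algorithms, and which dynamical systems, are EM algorithms?* If EM maps formed a thin class among descent maps, one could hope for general convergence theorems beyond the reach of Lyapunov arguments.

Earlier work mostly gives necessary properties. Dempster et al. (1977) proved monotonicity and computed the Jacobian at a fixed point. For special models, EM has been identified with a preconditioned gradient method (Xu and Jordan, 1996) and with mirror descent (Kunstner et al., 2021). In the other direction, Meng (2000) asked whether every majorization-minimization (MM) algorithm, in the sense of Lange et al. (2000), can be recast as an EM algorithm. Individual cases have been recast, for example by Caron and Doucet (2012).

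The closest general results come from other fields. On a finite parameter set, pairwise KL divergences can be varied independently (Pomatto et al., 2018). Lê (2005) realizes any metric and symmetric 3-tensor on a compact manifold by a finite statistical model. This prescribes the KL divergence to third order along the diagonal, whereas an M-step compares parameters a finite distance apart. In continuous time, Bárta et al. (2012) and Brooks and Maas (2024) determine when a flow with a strict Lyapunov function is a gradient flow. We know of no corresponding characterization of EM.

In this paper, we give necessary and sufficient conditions for a proximal term to come from an E-step (Theorem 1), for a map to be an EM iteration (Theorem 5), and for a smooth map to be an EM iteration with a regular, finite hidden variable (Theorem 7). In each case the posterior is prescribed and the realization is exact. As a consequence, the global convergence theorem of Romero et al. has a full converse.

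## 2. Background: MAP-EM and Data Augmentation

Fix the observed data $y$, and let $\ell(\theta)\triangleq-\log p(\theta|y)$.

**Assumption 1.** *The function $\ell:\mathbb R^p\to\mathbb R$ is continuous and radially unbounded.*

Up to an additive constant, any such $\ell$ with $e^{-\ell}$ integrable is a negative log-posterior. For instance, take a flat prior and observe an event of probability $\frac12e^{\min\ell-\ell(\theta)}$.

An *augmentation* is a family $(P_\theta)$ of laws for a hidden variable $z$ given $y$, with densities $p_\theta(z)$ relative to a common $\sigma$-finite measure. The complete data are $x=(y,z)$, so the Markov condition $\theta\to x\to y$ holds. We write $a$ for the current estimate and $b$ for a candidate, and set
$$d(a,b)\triangleq\mathcal D_{\rm KL}(P_a\,\|\,P_b).$$
(Romero et al. list the two arguments in the opposite order.) Since
$$\mathbb E_{z\sim P_a}\big[\log p(b|x)-\log p(a|x)\big]=\ell(a)-\ell(b)-d(a,b),$$
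the MAP-EM algorithm is the system $\hat\theta_{k+1}=F(\hat\theta_k)$ with *EM map*
$$F(a)=\arg\min_{b\in\mathbb R^p}\{\ell(b)+d(a,b)\}.\tag{1}$$
We call an augmentation *admissible* if it satisfies the following assumption.

**Assumption 2.** *The function $d$ is finite, continuous, and positive off the diagonal, and (1) has a unique solution for every $a$.*

Assumptions 1 and 2 amount to Assumptions 1–5 of Romero et al. in their global form, together with radial unboundedness.

### 2.1 An Information-Theoretic Characterization

An MM surrogate has the form $\ell(b)+d(a,b)$ with $d\ge0$ and $d(a,a)=0$. Whether it comes from an E-step depends only on $d$. Define the *chain pseudometric*
$$\rho_d(a,b)\triangleq\inf\sum_{i=1}^n\sqrt{\min\{d(c_{i-1},c_i),\,d(c_i,c_{i-1})\}},$$
where the infimum is over finite sequences with $c_0=a$ and $c_n=b$. It is the largest pseudometric whose square is at most $d$.

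**Theorem 1 (Realization of proximal terms).** *Let $\Theta\subseteq\mathbb R^p$, and let $d:\Theta^2\to[0,\infty)$ be continuous and zero on the diagonal. Then $d$ is the KL divergence of an augmentation indexed by $\Theta$ if and only if*
$$\rho_d(a_n,a)\to0,\quad\rho_d(b_n,b)\to0\quad\Longrightarrow\quad d(a,b)\le\liminf_n d(a_n,b_n).\tag{2}$$
*In that case, $z$ can be taken to consist of a countable label and a conditionally Gaussian vector in $\mathbb R^2$, with a positive density that is continuous in $\theta$.*

See Appendix A for the proof. As an example, let $d(a,b)=\|a-b\|^q$ on $\mathbb R^p$, for any norm. If $0<q\le2$, then $\rho_d=\sqrt d$ and (2) holds. If $q>2$, subdividing segments gives $\rho_d=0$, and (2) fails. The same argument excludes every nonzero $d$ of order $O(\|a-b\|^3)$, such as the one in cubically regularized Newton methods.

## 3. The Dynamical Systems Obstructions

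Many proximal terms define the same map, so a surrogate may be excluded by Theorem 1 while its iterates are still those of an EM algorithm. We now collect the restrictions on the map itself. Write
$$\Delta(a)\triangleq\ell(a)-\ell(F(a)),$$
and call $F$ a *descent map* if $\Delta(a)>0$ whenever $F(a)\ne a$.

### 3.1 Sufficient Decrease

A metric on $\mathbb R^p$ is called *continuous* if it is a continuous function on $\mathbb R^p\times\mathbb R^p$.

**Proposition 2.** *Under Assumptions 1 and 2, the EM map is continuous, and there is a continuous metric $\rho$ such that*
$$\Delta(a)\ge\rho(a,F(a))^2\qquad(a\in\mathbb R^p).\tag{3}$$

*Proof.* Comparing $b=F(a)$ with $b=a$ in (1) gives $\Delta(a)\ge d(a,F(a))\ge0$. If $a_n\to a$, the sequence $F(a_n)$ is therefore bounded. Each of its limit points solves (1) at $a$, so $F(a_n)\to F(a)$.

Let $\rho(a,b)=\|\sqrt{p_a}-\sqrt{p_b}\|_{L^2}$. Jensen's inequality gives
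$$d(a,b)\ge-2\log\int\sqrt{p_ap_b}\ \ge\ \rho(a,b)^2.\tag{4}$$
This proves (3) and, with the triangle inequality, the continuity of $\rho$. Finally, $\rho(a,b)=0$ implies $d(a,b)=0$, and hence $a=b$. ∎

For isolated equilibria, the metric imposes no restriction beyond descent.

**Lemma 3.** *Under Assumption 1, every continuous descent map with isolated fixed points satisfies (3) for some continuous metric.*

The proof is in Appendix B. Section 4.3 shows that isolation cannot be dropped.

### 3.2 Linearization at an Equilibrium

A *finite $C^r$ augmentation* has $z\in\{1,\dots,M\}$, with positive probabilities $f_z(\theta)$ of class $C^r$. Its *missing information* is
$$G(\theta)\triangleq\sum_z\frac{\nabla f_z(\theta)\nabla f_z(\theta)^\top}{f_z(\theta)}.$$
The augmentation is *regular* if $\theta\mapsto(f_z(\theta))_z$ is injective and $G(\theta)\succ0$ everywhere. The rate formula in the next statement is due to Dempster et al. (1977).

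**Proposition 4.** *Let $\ell$ be $C^2$. Suppose that, near a fixed point $\theta^\star$, the map $F$ solves (1) for a finite $C^2$ augmentation, and that $F$ is differentiable at $\theta^\star$. With $H=\nabla^2\ell(\theta^\star)$ and $G=G(\theta^\star)$,*
$$\nabla\ell(\theta^\star)=0,\qquad H+G\succeq0,\qquad(H+G)\,DF(\theta^\star)=G.$$
*If $H$ is nonsingular and $DF(\theta^\star)=0$, then $F$ is constant near $\theta^\star$.*

*Proof.* The first-order condition for (1) is $\Phi(a,F(a))=0$, where
$$\Phi(a,b)=\nabla\ell(b)-\sum_zf_z(a)\nabla\log f_z(b).$$
We have $\Phi(a,a)=\nabla\ell(a)$. At $(\theta^\star,\theta^\star)$, we have $\partial_b\Phi=H+G$ and $\partial_a\Phi=-G$. The three claims follow from the first-order condition, the second-order condition, and the chain rule.

If $DF(\theta^\star)=0$, then $G=0$, so every $\nabla f_z(\theta^\star)$ vanishes. Thus $\Phi(a,\theta^\star)=0$ for all $a$. Local uniqueness in the implicit function theorem gives $F(a)=\theta^\star$ near $\theta^\star$. ∎

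## 4. Main Results: Realization of Dynamics by EM

We now show that the obstructions of Section 3 are the only ones.

### 4.1 Continuous Dynamics and Global Stability

**Theorem 5 (Realization of continuous maps).** *Under Assumption 1, a map $F:\mathbb R^p\to\mathbb R^p$ is the EM map of an admissible augmentation if and only if it is continuous and satisfies (3) for some continuous metric. In particular, every continuous descent map with isolated fixed points is an EM map.*

*Proof.* Necessity is Proposition 2. For sufficiency, define the continuous metric
$$\sigma(a,b)=\tfrac12\big(\rho(a,b)^2+|\ell(a)-\ell(b)|\big)^{1/2}.$$
By (3), $\sigma(a,F(a))^2\le\Delta(a)/2$. If $\sigma(a_n,a)\to0$, then $(a_n)$ is bounded by Assumption 1, and its only limit point is $a$. Hence $\sigma$ induces the Euclidean topology. Set
$$d(a,b)=\max\Big\{\sigma(a,b)^2,\ \ \ell(F(a))-\ell(b)+\sigma(a,F(a))^2+\sigma(b,F(a))^2\Big\}.$$
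At $b=a$, the second entry is $2\sigma(a,F(a))^2-\Delta(a)\le0$, so $d(a,a)=0$. At $b=F(a)$, both entries equal $\sigma(a,F(a))^2$. Therefore
$$\ell(b)+d(a,b)\ge\ell(F(a))+d(a,F(a))+\sigma(b,F(a))^2,$$
and $F(a)$ is the unique solution of (1).

The function $d$ is continuous and positive off the diagonal. Since $\rho_d\ge\sigma$, condition (2) holds, and Theorem 1 supplies the augmentation. The last claim follows from Lemma 3. ∎

We combine this with the converse Lyapunov theorem of Jiang and Wang (2002), in the following form. If $F$ is continuous and $\theta^\star$ is globally asymptotically stable, then there is a smooth, radially unbounded $V\ge0$ that vanishes only at $\theta^\star$ and satisfies $V(F(a))<V(a)$ for $a\ne\theta^\star$.

**Corollary 6 (Converse of global convergence).** *A continuous map $F:\mathbb R^p\to\mathbb R^p$ has a globally asymptotically stable equilibrium if and only if it has exactly one fixed point and is the EM map of a proper posterior and an augmentation satisfying Assumptions 1 and 2.*

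*Proof.* The "if" direction is the global convergence theorem of Romero et al.: the fixed point must be the unique minimizer of $\ell$, and $\ell-\min\ell$ is a strict, radially unbounded Lyapunov function.

Conversely, take $\ell=\chi\circ V$, where $\chi$ is continuous, strictly increasing, and grows fast enough that $\ell(\theta)\ge\|\theta\|$ outside a compact set. Then $e^{-\ell}$ is integrable, and $F$ is a descent map with one fixed point. Apply Theorem 5. ∎

Thus any property of trajectories that follows from the hypotheses of that global convergence theorem holds for *every* continuous, globally asymptotically stable system.

### 4.2 Smooth Dynamics and Finite Hidden Variables

The models behind Theorem 5 have infinitely many hidden states and need not be differentiable in $\theta$. Almost the same freedom remains when the E-step is a finite sum with differentiable weights.

Some localization is needed. For a finite augmentation, comparison with a fixed candidate $b_0$ gives
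$$\ell(F(a))\le\ell(F(a))-\sum_zf_z(a)\log f_z(F(a))\le\ell(b_0)-\min_z\log f_z(b_0),$$
so $F$ has bounded range. We therefore work on an arbitrarily large sublevel set.

**Assumption 3.** *The maps $\ell$ and $F$ are $C^\infty$, the number $\ell_0>\min\ell$ is a regular value of $\ell$, and $\nabla^2\ell$ is nonsingular at each fixed point of $F$ in $K\triangleq\{\ell\le\ell_0\}$.*

**Theorem 7 (Realization with a finite hidden variable).** *Under Assumptions 1 and 3, the following are equivalent for every integer $r\ge2$.*

*(a) There is a regular finite $C^r$ augmentation for which $F(a)$ is the unique solution of (1) for every $a\in K$.*

*(b) We have $\Delta(a)>0$ at every non-fixed $a\in K$. At every fixed point $\theta^\star\in K$, we have $\nabla\ell(\theta^\star)=0$ and*
$$DF(\theta^\star)=(H+G)^{-1}G,\qquad H=\nabla^2\ell(\theta^\star),\tag{5}$$
*for some symmetric $G\succ0$ with $H+G\succ0$.*

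*Proof that (a) implies (b).* Uniqueness in (1) gives strict descent. The first-order condition makes every fixed point stationary, so it lies in the interior of $K$ and Proposition 4 applies. Since $G$ is nonsingular, so is $H+G$. ∎

The converse is proved in Appendix C. It is fairly easy to approximate $F$ by EM maps. Exactness is harder, because a correction to the probabilities at $a$ also changes the M-step at every preimage of $a$, through a derivative of the correction. We split each correction into pieces whose supports are displaced by $F$, and add padding terms that make this side effect equal to a function chosen in advance. What remains is a pointwise linear equation.

**Corollary 8.** *Let $F$ be $C^\infty$, with a globally asymptotically stable equilibrium $\theta^\star$, and suppose $J=DF(\theta^\star)$ has spectral radius below one. The following are equivalent.*

*(a) There is a smooth proper posterior satisfying Assumption 1 such that, on each compact set, $F$ agrees with the EM map of some regular finite $C^2$ augmentation.*

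*(b) The matrix $J$ is diagonalizable with positive eigenvalues.*

*Proof.* Under (a), Proposition 4 makes $J$ a product of two positive definite matrices, which gives (b).

Conversely, choose linear coordinates in which $J$ is diagonal, and let $q(\theta)=\|\theta-\theta^\star\|^2$. For some $q_0>0$, we have $q\circ F<q$ on $\{0<q\le q_0\}$. Let $\varphi$ be smooth and nondecreasing, equal to the identity up to $q_0/2$, and constant from $q_0$ on. Choose $v_0>0$ with $\{V\le v_0\}\subseteq\{q\le q_0/2\}$. Let $\chi$ be smooth, zero up to $v_0$, strictly increasing afterwards, and growing as in Corollary 6. Set
$$\ell=\varphi\circ q+\chi\circ V.$$
Neither term increases under $F$, and at each $a\ne\theta^\star$ at least one decreases strictly. Moreover $H=2I$, so (5) holds with $G=2J(I-J)^{-1}$. By Sard's theorem, $\ell$ has arbitrarily large regular values. Apply Theorem 7. ∎

### 4.3 Illustrative Examples

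**Gradient descent.** Let $\ell$ be smooth, with $\mu I\preceq\nabla^2\ell\preceq\beta I$ and $\mu>0$. For $0<h<2/\beta$, the map $F=\mathrm{id}-h\nabla\ell$ is an EM map by Theorem 5. It has regular finite realizations on sublevel sets exactly when $h\lambda_{\max}(H)<1$, in which case (5) holds with $G=h^{-1}I-H$.

**Superlinear convergence.** For the same $\ell$, Newton's method is an EM algorithm whenever it is a descent map. So admissible EM algorithms can converge quadratically. With a finite $C^2$ augmentation, however, Proposition 4 shows that $\|F(a)-\theta^\star\|=o(\|a-\theta^\star\|)$ at a nondegenerate mode forces local convergence in one step.

**Local modes.** Theorem 7 places no condition on stationary points that $F$ does not fix. Indeed, with $z\sim\mathcal N(\theta,\tau I)$ and $\tau$ large, EM leaves a given non-global strict local mode in one step. The stability statement for strict local maxima in Romero et al. therefore needs the hypothesis that the maximizer is a fixed point.

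**A descent map that is not EM.** Identify $\mathbb R^2$ with $\mathbb C$, put $t=|\theta|^2-1$, and let
$$\ell(\theta)=t^2,\qquad F(\theta)=e^{it}\Big(1-\frac{t^3}{4+4t^4}\Big)^{1/2}\theta.$$
One step multiplies $t$ by $1-(1+t)t^2/(4+4t^4)\in[\frac12,1]$. Hence $F$ is an analytic descent map whose fixed points are the origin and the unit circle.

Start at $\sqrt{1+t_0}$ with $t_0>0$ small. Each step lowers $t$ by $O(t_0^3)$ and $\ell$ by $O(t_0^4)$. After $\lceil\pi/t_0\rceil$ steps, the state is within $O(t_0)$ of $-1$. Under (3), the $\rho$-distance travelled would be $O(t_0)$. Letting $t_0\to0$ gives $\rho(1,-1)=0$, a contradiction. No admissible augmentation of this posterior produces $F$.

## 5. Conclusion and Next Steps

We characterized the proximal terms and the dynamics that MAP-EM can have. For continuous maps with isolated equilibria, a Lyapunov analysis loses nothing, since strict descent is the only constraint. For regular finite models with nondegenerate equilibria, the only additional constraints are stationarity and the rate formula (5). Stronger convergence guarantees must use structure beyond these hypotheses.

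These are existence results. The augmentations are built from the algorithm they reproduce, and they do not make it cheaper to run. We leave open whether Theorem 7 holds with $r=\infty$, what replaces (5) at degenerate equilibria, and how many hidden states a given map requires.

## Appendix A. Proof of Theorem 1

**Necessity.** By (4), the Hellinger distance is at most $\rho_d$. The Donsker–Varadhan formula writes $\mathcal D_{\rm KL}(P\|P')$ as the supremum of $\int g\,dP-\log\int e^g\,dP'$ over bounded measurable $g$. Each of these expressions is Hellinger-continuous in $(P,P')$, so (2) follows.

**Sufficiency.** Let $\rho=\min\{\rho_d,1\}$. This pseudometric is continuous because $\rho^2\le d$. Let $\mathcal L$ be the algebra of $\rho$-Lipschitz functions on $\Theta$, all of which are bounded and continuous. Below, "lsc" means lower semicontinuous with respect to $\rho$.

*Step 1.* We show that every lsc function $g:\Theta^2\to[0,\infty)$ that vanishes on the diagonal is a countable sum
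$$g(a,b)=\sum_{i\ge1}v_i(a)^2\,(u_i(b)-u_i(a))^2,\qquad u_i,v_i\in\mathcal L.\tag{6}$$
Take a dense sequence $(c_j)$ in $\Theta$, and set
$$\gamma_{n,j}=\tfrac\pi2\min\{1,(2-n\rho(\cdot,c_j))_+\},\qquad\psi_{n,j}=\sin\gamma_{n,j}\prod_{i<j}\cos\gamma_{n,i}\in\mathcal L.$$
For each $n$ and each point, some $\cos\gamma_{n,j}$ vanishes. Hence $\sum_j\psi_{n,j}^2$ is a pointwise finite sum, and it telescopes to $1$.

For a word $I=(j_1,\dots,j_n)$, let $\psi_I=\prod_k\psi_{k,j_k}$ and $S_I=\{\psi_I\ne0\}$, and discard the words with $S_I$ empty. Each $S_I$ has $\rho$-diameter at most $4/n$. For the empty word, put $\psi_\emptyset=1$. Define
$$m_{IJ}=\inf_{S_I\times S_J}g,\qquad g_n(a,b)=\sum_{|I|=|J|=n}m_{IJ}\,\psi_I(a)^2\psi_J(b)^2.$$
Then $g_0=0$ and $g_n\le g$. Since $g$ is lsc, $g_n\to g$ pointwise. If $I^-$ denotes $I$ without its last letter, then
$$g_n-g_{n-1}=\sum_{|I|=|J|=n}(m_{IJ}-m_{I^-J^-})\,\psi_I(a)^2\psi_J(b)^2.$$
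The coefficients are nonnegative. They vanish when $S_I$ meets $S_J$, because $g$ is zero on the diagonal. When the two sets are disjoint,
$$\psi_I(a)^2\psi_J(b)^2=\psi_I(a)^2(\psi_J(b)-\psi_J(a))^2.$$
Summing over $n$ gives (6).

*Step 2.* Given $u,v\in\mathcal L$ and $\eta>0$, consider the Gaussian pair
$$z_1\sim\mathcal N(v(\theta),\eta),\qquad z_2\,|\,z_1\sim\mathcal N(z_1u(\theta),\eta^2/2).$$
By the chain rule, its KL divergence $k$ satisfies
$$\eta^2k(a,b)=v(a)^2(u(b)-u(a))^2+e(a,b),$$
where
$$e(a,b)=\eta\,(u(b)-u(a))^2+\tfrac\eta2\,(v(b)-v(a))^2.$$
The error $e$ is $\rho$-continuous, and $0\le e\le C_{u,v}\,\eta\rho^2$.

*Step 3.* Starting from $d_0=d$, we construct lsc functions $d_n$ with
$$4^{-n}\rho^2\le d_n\le2^{-n}d.$$
Expand $d_n/2$ as in (6), and apply Step 2 to its $i$th term. Choose $\eta_{n,i}$ so small that $e_{n,i}\le2^{-i}4^{-n-1}\rho^2$ and $\eta_{n,i}^2\le2^{-n-i-2}$. Put
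$$d_{n+1}=d_n/2-\sum_ie_{n,i}.$$
The series converges uniformly, so $d_{n+1}$ is lsc, and it obeys the required bounds. Moreover, $d_n-d_{n+1}=\sum_i\eta_{n,i}^2k_{n,i}$. Since $d_n\to0$,
$$d=\sum_{n,i}\eta_{n,i}^2\,k_{n,i}.$$

Draw the label $(n,i)$ with probability $\eta_{n,i}^2$, and then draw the corresponding Gaussian pair. These probabilities sum to at most $1/2$. Give the remaining mass to one more label, followed by a standard Gaussian pair. The resulting augmentation has KL divergence $d$. ∎

## Appendix B. Proof of Lemma 3

Let $u:\mathbb R^p\to[0,1]$ be continuous, compactly supported, and constant near each fixed point. Then $u\circ F=u$ on an open set $O$ containing the fixed points. Let $\lambda$ be the maximum of $\ell$ on the support of $u$.

Suppose $u(F(a))\ne u(a)$. If $\ell(a)>\lambda+1$, then $F(a)$ lies in the support of $u$, so $\Delta(a)>1$. Otherwise $a$ lies in the compact set $\{\ell\le\lambda+1\}\setminus O$, on which $\Delta$ has a positive minimum. Hence there is a constant $C_u\ge1$ with $(u\circ F-u)^2\le C_u\Delta$ everywhere.

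Since the fixed points are isolated, small bump functions of this kind separate any two points. By the Lindelöf property of $\{(a,b):a\ne b\}$, a sequence $(u_n)_{n\ge1}$ of them already does so. Then
$$\rho(a,b)^2=\sum_n2^{-n}C_{u_n}^{-1}(u_n(a)-u_n(b))^2$$
defines a continuous metric satisfying (3). ∎

## Appendix C. Proof of Theorem 7

Assume (b). Let $Z$ be the set of fixed points in $K$, and put $s(a)=F(a)-a$ and $\varrho=\|s\|$.

The set $Z$ contains the minimizers of $\ell$ and consists of nondegenerate stationary points, so it is nonempty and finite. Both $Z$ and $F(K)$ lie in $\{\ell<\ell_0\}$. At each point of $Z$, the matrices $DF$ and $Ds=-(H+G)^{-1}H$ are invertible. Thus $s$ is a local coordinate system there, and $\varrho$ is comparable to $\operatorname{dist}(\cdot,Z)$ on $K$.

Fix a closed ball $\mathcal B$ with $K$ in its interior. We use three classes of functions on $\mathcal B^2$:

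- $\mathcal E$ is the space of smooth functions that vanish, with their first derivatives, on the diagonal.
- $\mathcal E_+$ consists of those $e\in\mathcal E$ with $e(a,b)\ge c\|a-b\|^2$ for some $c>0$. It is open in $\mathcal E$ for the $C^2$ norm.
- $\mathcal C^r$ is the set of KL divergences of finite $C^r$ augmentations, restricted to $\mathcal B^2$. Note that $\mathcal C^\infty\subseteq\mathcal E$.

### C.1 Approximation by Finite Augmentations

Independent hidden variables add their divergences. Drawing a hidden variable only with a fixed probability multiplies its divergence by that probability. Hence $\mathcal C^r$ is a convex cone. These are the product and dilution operations used by Pomatto et al. (2018).

For a $C^r$ function $v:\mathbb R^p\to(-1,1)$, let $k_v$ be the divergence of a random sign with mean $v(\theta)$. Explicitly,
$$k_v(a,b)=-\tfrac12\log(1-v(b)^2)-v(a)\operatorname{artanh}v(b)+(\text{a function of }a).\tag{7}$$
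For $h\in\mathcal C^r$ and $\varepsilon>0$, we have
$$\varepsilon k_v+(1+v(a))\,h\in\mathcal C^r.\tag{8}$$
To see this, draw the sign and, if it is positive, draw a variable with divergence $2h/\varepsilon$. Then scale the total divergence by $\varepsilon$.

**Lemma 9.** *Let $e\in\mathcal E_+$ and $k\ge2$, and let $\Lambda:\mathcal E\to\mathbb R^N$ be linear and $C^k$-continuous. There are $h\in\mathcal C^\infty$ arbitrarily $C^k$-close to $e$ with $\Lambda h=\Lambda e$.*

*Proof.* Let $\overline{\mathcal C}$ be the $C^k$ closure of $\mathcal C^\infty$ in $\mathcal E$. For smooth $u$, it contains
$$(u(b)-u(a))^2=\lim_{\delta\to0}2\delta^{-2}k_{\tanh(\delta u)}(a,b).$$
It is also closed under multiplication by smooth functions $w(a)\ge0$. Indeed, write $w+\eta$ on $\mathcal B$ as a positive multiple of some $1+v$, use (8), and let $\varepsilon,\eta\to0$.

Next, let $q(a,b)$ be a polynomial with $q(a,a)=0$. For a vector $U$ of monomials and a polynomial matrix $W(a)\succeq0$,
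$$q(a,b)^2=(U(b)-U(a))^\top W(a)\,(U(b)-U(a)).$$
Every positive definite matrix is interior to a simplex with positive definite vertices. Barycentric coordinates and a partition of unity therefore give a finite sum $W(a)+\eta I=\sum_jw_j(a)W_j$, with smooth $w_j\ge0$ and constant $W_j\succ0$. Splitting each $W_j$ into rank-one terms and letting $\eta\to0$ shows that $q^2\in\overline{\mathcal C}$.

Any $e\in\mathcal E_+$ can be written as $(b-a)^\top S(a,b)(b-a)$ with $S$ smooth and positive definite. Use Taylor's formula near the diagonal, use $S=eI/\|b-a\|^2$ away from it, and blend the two. Approximating $S^{1/2}$ by polynomial matrices gives $\mathcal E_+\subseteq\overline{\mathcal C}$.

The constraint is imposed by the classical argument of Yamabe (1950). We may assume $\Lambda$ is onto. Choose $e_0,\dots,e_N\in\mathcal E_+$ close to $e$, whose images span a simplex with $\Lambda e$ in its interior. Approximate them by elements of $\mathcal C^\infty$ closely enough to keep this property. A convex combination of the approximants is the required $h$. ∎

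### C.2 A Smooth Proximal Term for $F$

**Lemma 10.** *There are $d_0\in\mathcal E_+$ and $c_0>0$ such that, for all $a\in K$ and $b\in\mathcal B$,*
$$\ell(b)+d_0(a,b)\ge\ell(F(a))+d_0(a,F(a))+c_0\|b-F(a)\|^2.\tag{9}$$

*Proof.* The requirements are preserved by finite partitions of unity in $a$, and for $a\notin K$ we may use $\|a-b\|^2$. It therefore suffices to construct $d_0$ for $a$ near a given $a_0\in K$.

*Case 1: $a_0\notin Z$.* Choose $\delta,\eta>0$ such that $\Delta(a)/2-\delta\|s(a)\|^2>\eta$ near $a_0$. Let $\max_\eta$ be a smooth function of two variables that is at least their maximum, with equality when they differ by at least $\eta$. Set
$$d_0(a,b)=\max\nolimits_\eta\Big\{\delta\|b-a\|^2,\ \ \ell(F(a))-\ell(b)+\tfrac12\Delta(a)+\delta\|b-F(a)\|^2\Big\}.$$
This equals the first entry near $b=a$ and the second near $b=F(a)$, and it dominates both. All the requirements follow.

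*Case 2: $a_0=\theta^\star\in Z$.* By (5), the function $-\nabla\ell(F(a))-Gs(a)$ vanishes at $\theta^\star$ together with its first derivatives. Taylor's formula in the coordinates $s$ writes it as $\sum_{i,j,k}c_{ijk}(a)s_js_k\mathbf e_i$ with smooth coefficients. With $E_{ij}=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$, we have
$$\tfrac12(s_kE_{ij}+s_jE_{ik}-s_iE_{jk})\,s=s_js_k\mathbf e_i.$$
Hence there is a smooth symmetric matrix $\widetilde G(a)$ with
$$\widetilde G(\theta^\star)=G,\qquad\widetilde G(a)s(a)=-\nabla\ell(F(a)).$$
(Brooks and Maas (2024) solve an equation of the same type for flows.)

Choose a ball $N\subset K$ around $\theta^\star$ such that $\widetilde G(a)$ and $\widetilde G(a)+\nabla^2\ell(b)$ are uniformly positive definite for $a,b\in N$. Let $\chi\ge0$ be smooth, zero near $\theta^\star$, and equal to one outside $N$. For $a$ so close to $\theta^\star$ that $\chi$ vanishes near both $a$ and $F(a)$, set
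$$d_0(a,b)=\tfrac12(b-a)^\top\widetilde G(a)(b-a)+C\chi(b).$$
Without the last term, $\ell+d_0(a,\cdot)$ is strongly convex on $N$ and stationary at $F(a)$. This gives (9) for $b\in N$. A large $C$ gives it on the rest of $\mathcal B$. ∎

### C.3 A Partition of Unity Displaced by $F$

For $g$ smooth on $K\setminus Z$, define
$$|g|_\mu\triangleq\max_{|\alpha|\le r}\ \sup_{K\setminus Z}\ \varrho^{|\alpha|-\mu}\,|\partial^\alpha g|.$$
We use the following consequences of the Leibniz rule, the chain rule and Taylor's formula.

- We have $|gh|_{\mu+\nu}\le C|g|_\mu|h|_\nu$ and $|\varrho^\mu|_\mu<\infty$.
- Bounds on $|\cdot|_0$ persist under composition with a function that is smooth near the closure of the range.
- If $g$ is smooth on $K$, $\mu$ is a positive integer, and the derivatives of $g$ of order less than $\mu$ vanish on $Z$, then $|g|_\mu\le C\|g\|_{C^{\max(\mu,r)}}$.
- If $|g|_{r+1}<\infty$, then $g$ extends by zero to a function in $C^r(K)$, with norm at most $C|g|_{r+1}$ and zero gradient on $Z$.

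**Lemma 11.** *There are smooth functions $\psi_1,\dots,\psi_L$ on $K\setminus Z$, with $|\psi_l|_0<\infty$ and $\sum_l\psi_l^2=1$, that have the following property. If $\psi_l(a)\ne0$ and $F(a)\notin Z$, then $\psi_l$ vanishes near $F(a)$.*

*Proof.* We sort small balls into finitely many non-interacting classes, a device familiar from Nash (1956). Write $\delta(a)=\operatorname{dist}(a,Z)$, and choose $c\in(0,1]$ with $\varrho\ge c\delta$ on $K$. Since $DF$ is invertible on $Z$, there are $\kappa,\delta_0>0$ such that
$$\kappa^{-1}\delta(a)\le\delta(F(a))\le\kappa\,\delta(a)\qquad\text{whenever }\delta(a)\le\delta_0.\tag{10}$$

Cover each nonempty shell $\{a\in K:2^{-k-1}\le\delta(a)\le2^{-k}\}$ by balls of radius $c2^{-k-5}$ centred in the shell. Because $Z$ is finite, the number of balls can be bounded independently of $k$. On each doubled closed ball, we have $2^{-k-2}\le\delta\le2^{-k+1}$. Its diameter is $c2^{-k-3}$, so $F$ moves every point of $K$ in that ball out of it.

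Choose an integer $k_0$ with $2^{k_0-3}>\kappa$. When $2^{-k+1}\le\delta_0$, give the $j$th ball of shell $k$ the colour $(j,\,k\bmod k_0)$. Give each of the finitely many remaining balls a colour of its own. By (10), $F$ never carries a point of $K$ in a doubled ball into a doubled ball of the same colour. The doubled balls are locally finite away from $Z$ and have bounded overlap.

For each ball, take a rescaled copy of a fixed nonnegative bump function, equal to one on the ball and supported in its double. Let $\beta_l$ be the sum of the bumps of colour $l$. Then $|\beta_l|_0<\infty$ and $\sum_l\beta_l^2\ge1$ on $K\setminus Z$. Set $\psi_l=\beta_l/(\sum_j\beta_j^2)^{1/2}$. ∎

### C.4 The Exact Correction

For a function $e$ on $\mathcal B^2$, let
$$Te(a)\triangleq\nabla_be(a,b)\big|_{b=F(a)}\qquad(a\in K).$$
We construct $d\in\mathcal C^r$, arbitrarily $C^2$-close to $d_0$, with $Td=Td_0$.

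*Step 1: fixed ingredients.* For $\xi\in\{\mathbf e_i+\mathbf e_j:i\le j\}$, the function $e=(\xi^\top(b-a))^2$ has $Te=2\xi\xi^\top s$. The matrices $\xi\xi^\top$ span the symmetric matrices, so these vectors span $\mathbb R^p$ whenever $s\ne0$. By homogeneity and compactness, the matrix they form has least singular value at least a constant times $\varrho$.

Every $e\in\mathcal E$ satisfies $\|Te\|\le C\|e\|_{C^2}\,\varrho$. We can therefore approximate these squares, as in Lemma 9, by $h_1,\dots,h_n\in\mathcal C^\infty$ such that
$$A\triangleq[Th_1,\dots,Th_n]\quad\text{satisfies}\quad AA^\top\succeq c\varrho^2I\ \text{ on }K$$
for some $c>0$. The matrix $A$ is smooth and vanishes on $Z$, so $|A/\varrho|_0<\infty$. Its right inverse $A^+=A^\top(AA^\top)^{-1}$ thus satisfies $|A^+|_{-1}<\infty$.

Let $h_0=\sum_{i=1}^pk_{\tanh\theta_i}$, which comes from a regular augmentation. After scaling $h_0,\dots,h_n$ by a small positive constant, we have
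$$d_\dagger\triangleq d_0-h_0-L\sum_{i=1}^nh_i\in\mathcal E_+.$$
These objects are now fixed, and the constants below do not depend on $\varepsilon$.

*Step 2: a small residual.* Put $m=r+1$, and let $\varepsilon>0$ be small. By Lemma 9, choose $d_1\in\mathcal C^\infty$ with $\|d_1-d_\dagger\|_{C^{m+2}}\le\varepsilon^2$, such that $T(d_1-d_\dagger)$ and its derivatives of order at most $m$ vanish on $Z$. Define
$$R=T(d_\dagger-d_1)-\varepsilon^2\,(\nabla\varrho^{2m})\circ F.$$
The function $\varrho^{2m}=\|s\|^{2m}$ is smooth, and the last term is $O(\varepsilon^2\varrho^{2m-1})$ with $2m-1\ge m+1$. Hence $|R|_{m+1}=O(\varepsilon^2)$. Set
$$w=A^+R,\qquad v_{il}=w_i\psi_l^2.$$
Then $|v_{il}|_m=O(\varepsilon^2)$ and $\sum_lv_{il}=w_i$.

*Step 3: padding.* Let
$$\Sigma=\varepsilon^2\varrho^{2m}+\tfrac12\sum_{i,l}\log(1-v_{il}^2).$$
The second term has $|\cdot|_{2m}$ norm $O(\varepsilon^4)$, so $\Sigma=\varepsilon^2\varrho^{2m}(1-\zeta)$ with $|\zeta|_0=O(\varepsilon^2)$. For small $\varepsilon$, it follows that $\Sigma>0$ on $K\setminus Z$ and $|\sqrt\Sigma|_m=O(\varepsilon)$.

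The function $\tau(t)=t\sqrt{(1-e^{-2t^2})/t^2}$ extends smoothly to $t=0$, takes values in $(-1,1)$, and satisfies $-\frac12\log(1-\tau(t)^2)=t^2$. Put $u_l=\tau(\psi_l\sqrt\Sigma)$. Then $|u_l|_m=O(\varepsilon)$, and
$$-\tfrac12\sum_{i,l}\log(1-v_{il}^2)-\tfrac12\sum_l\log(1-u_l^2)=\varepsilon^2\varrho^{2m}.\tag{11}$$

Extend $w$, $v_{il}$ and $u_l$ by zero to $Z$. They belong to $C^r(K)$ with norms $O(\varepsilon)$, and both (11) and $Aw=R$ hold on $K$. Since $K$ is compact with smooth boundary, the functions $v_{il}$ and $u_l$ extend to $\mathbb R^p$ with $C^r$ norms $O(\varepsilon)$. For small $\varepsilon$, their values lie in $(-1,1)$.

*Step 4: the augmentation.* Define
$$d=d_1+h_0+\sum_{i,l}\big[k_{v_{il}}+(1+v_{il}(a))\,h_i\big]+\sum_lk_{u_l}.$$
By (8), $d\in\mathcal C^r$. The augmentation is regular, because it has the regular augmentation behind $h_0$ as an independent factor.

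Let $g$ be any of the functions $v_{il}$ or $u_l$. Then
$$g(a)\,\nabla g(F(a))=0\qquad(a\in K).$$
For $F(a)\notin Z$ this follows from Lemma 11, and for $F(a)\in Z$ the gradient vanishes. The cross term in (7) therefore contributes nothing to $Tk_g$. Since $F(K)$ is interior to $K$, differentiating (11) gives
$$\sum_{i,l}Tk_{v_{il}}+\sum_lTk_{u_l}=\varepsilon^2(\nabla\varrho^{2m})\circ F.$$
Consequently,
$$Td=Td_1+Th_0+L\sum_{i=1}^nTh_i+Aw+\varepsilon^2(\nabla\varrho^{2m})\circ F=Td_0\qquad\text{on }K.$$

*Step 5: the M-step.* We have
$$d-d_0=(d_1-d_\dagger)+\sum_{i,l}\big[k_{v_{il}}+v_{il}(a)h_i\big]+\sum_lk_{u_l},$$
which is $O(\varepsilon)$ in $C^2(\mathcal B^2)$. Since $T(d-d_0)=0$, Taylor's formula and (9) give
$$\ell(b)+d(a,b)\ge\ell(F(a))+d(a,F(a))+(c_0-O(\varepsilon))\|b-F(a)\|^2$$
for $a\in K$ and $b\in\mathcal B$. For small $\varepsilon$, the point $F(a)$ is thus the unique minimizer in $\mathcal B$. A candidate $b\notin\mathcal B$ has $\ell(b)>\ell_0\ge\ell(a)$, so it is worse than $b=a$. Hence $F(a)$ is the unique solution of (1) for every $a\in K$. ∎
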